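\documentclass[10pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\CC}{\mathcal{C}}

\begin{document}

\title{Sharp bounds for the reliability measure of a discrete distribution given $m$ moments, in a number of algebraic steps independent of the support}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the sharp bounds for $P(S\ge k)$, and distributions attaining them, when $S$ takes values in $\{0,\ldots,n\}$ and its first $m\ge2$ moments are given. Put $d=\lfloor m/2\rfloor$. In exact real arithmetic, and for every $n$, each bound takes $O(m^{10})$ operations, at most $d$ polynomial equations of degree at most $d$, and at most $d(d+1)/2$ floors. Radicals and floors therefore suffice up to nine moments. For $m\ge4$ there is no formula of bounded length made of rational constants, arithmetic, comparisons and floors alone. For interior moment vectors the construction works on any finite support. Among deterministic procedures that work on all finite supports and access them by rounding, its number of roundings is exactly optimal, and a bounded number of steps with radicals is impossible for $m\ge10$.
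\end{abstract}

\section{Introduction}

Consider a random variable $S$ with values in $\{0,\ldots,n\}$, and write $\mu_j=E[S^j]$ and $R_{k,n}=P(S\ge k)$. We seek the largest and the smallest value of $R_{k,n}$ compatible with $\mu=(\mu_1,\ldots,\mu_m)$, together with distributions that attain them. Throughout, $m\ge2$ and $d=\lfloor m/2\rfloor$.

If $S$ counts the working components among $n$ exchangeable ones, then $R_{k,n}$ is the reliability of a $k$--out--of--$n$ system. Knowing $\mu$ amounts to knowing the first $m$ binomial moments, or the joint law of any $m$ components, so the results apply to these parameterizations too. The case in which $\mu$ comes from a binomial law is that of $m$--wise independent, identically distributed bits.

Di Cecco \cite{DC12}, continuing \cite{ZK,DC11}, solves the problem for $m=3$. The moment space is divided into simplexes, and the one containing $\mu$ is identified by the floor of a rational function of the data. Closed forms for three binomial moments are also in Boros and Pr\'ekopa \cite{BP}, who treat in addition the upper bound for $k=1$, $m=4$. For general $m$ the list of simplexes, or dual feasible bases, is known, and the right one can be reached by linear programming \cite{BP,Pr}. The difficulty is to locate it by a formula whose length does not grow with $n$. Even for $k=n$ and $m$--wise independent bits with mean $p$, the exact expressions of \cite{BEKK} for general $n$ and $m\ge4$ cover only $p$ near $0$ or $1$.

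The closest work in method is that of Infusino, Kuna, Lebowitz and Speer \cite{IKLS} on the existence of a distribution on the nonnegative integers with given moments, extended to $\mathbb Z$ in \cite{IO}. They observe that rounding one of the nodes of the continuous solution gives two nodes of the discrete solution. This yields explicit conditions up to five moments and a recursion in general. One does not know which node to round, and trying all of them at every level produces up to $d!$ cases. Relations between the discrete and the continuous bounds are also studied in \cite{PNA}.

Our main result, Theorem \ref{thm:main}, locates $\mu$ for every $m$ and $k$ with $d(d+1)/2$ roundings of roots of polynomials of degree at most $d$. The remaining work is polynomial in $m$ and independent of $n$. Corollary \ref{cor:45} gives explicit formulas for $m=4,5$. Theorem \ref{thm:lower} contains three converses. On $\{0,\ldots,n\}$, formulas of the type found in \cite{DC12}, valid for all $k$, stop at $m=3$. For deterministic procedures valid on all finite supports, $d(d+1)/2$ roundings are necessary, and radicals stop at $m=9$.

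Section \ref{sec:geo} sets up the geometry and Section \ref{sec:main} contains the results. The longer proofs are in the appendices.

\section{The geometry of the problem}\label{sec:geo}

We allow any finite support $Z\subset\mathbb R$ with $\min Z=0$ and $\max Z=n$. We assume $|Z|\ge m+3$; for smaller $Z$ the distributions with given moments form a point or a segment, and the problem is elementary.

Let $\PP_j$ be the space of real polynomials of degree at most $j$. We identify $\mu$ with the functional $L$ on $\PP_m$ given by $L(1)=\mu_0=1$ and $L(x^j)=\mu_j$. The lemmas below do not use the normalization $L(1)=1$. Measures are nonnegative unless called signed. A measure $\sigma$ \emph{represents} $L$ if $\int p\,d\sigma=L(p)$ on $\PP_m$. We call $L$ \emph{admissible} if a measure on $Z$ represents it. We call it \emph{regular} if $L(P)>0$ for all nonzero $P\in\PP_m$ that are nonnegative on $Z$. Equivalently, $\mu$ is interior to the moment space of $Z$.

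A representing measure carried by a set $T$ of at most $m+1$ points is determined by $T$. Its masses are
\begin{equation}\label{eq:lag}
\pi_t=\frac{1}{W'(t)}\,L\!\left(\frac{W(x)}{x-t}\right),\qquad t\in T,\qquad W(x)=\prod_{z\in T}(x-z).
\end{equation}

The next theorem is the discrete form of the Chebyshev--Markov inequalities (see \cite{KS,KN,Pr}). Appendix A contains a short proof.

\begin{thm}\label{thm:CM}
Let $\mu$ be admissible and $k\in Z$. Exactly one distribution $\sigma_k$ on $Z$ with moments $\mu$ maximizes $P(S=k)$. It also maximizes $P(S\ge k)$ and minimizes $P(S>k)$.
\end{thm}

For $Z=\{0,\ldots,n\}$ and $1\le k\le n$ we thus have
\begin{equation}\label{eq:bounds}
\max R_{k,n}=\sigma_k([k,n]),\qquad \min R_{k,n}=\sigma_{k-1}([k,n]),
\end{equation}
and the task is to find $\sigma_k$. We approach $Z$ from the interval $[0,n]$ by removing a few of its gaps.

An \emph{inner gap} is a pair $(a,b)$ of consecutive points $a<b$ of $Z$. The \emph{outer gap} is the pair $(n,0)$. A gap \emph{starts} at its first endpoint and \emph{ends} at its second. Put
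\[
g_{(a,b)}=(x-a)(x-b)\quad\text{for an inner gap},\qquad g_{(n,0)}=x(n-x).
\]
A real point is \emph{inside} the gap $\gamma$ if $g_\gamma$ is negative there. The letter $G$ always denotes a set of gaps containing the outer one, and $K_G$ is the set of points inside no gap of $G$. Thus $Z\subseteq K_G\subseteq[0,n]$. A \emph{cell} is either a single point of $K_G$ or the two endpoints of a gap of $G$. A \emph{matching} is a set $A\subseteq G$ of gaps with no common endpoint. The polynomial $w_A=\prod_{\gamma\in A}g_\gamma$ is nonnegative on $K_G$.

Lemmas \ref{lem:cert}--\ref{lem:pair} adapt to $K_G$ standard facts on canonical representations \cite{KS,KN}. Let $\sigma$ represent $L$ on $K_G$ and let $s\in Z$. A \emph{certificate} for $\sigma$ at $s$ is a polynomial $P\in\PP_m$, nonnegative on $K_G$, such that $P(s)>0$ and $\sigma$ is carried by $s$ and the zeros of $P$.

\begin{lem}\label{lem:cert}
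A measure with a certificate $P$ at $s$ is the unique maximizer of the mass at $s$ among the measures representing $L$ on $K_G$, and this mass is $L(P)/P(s)$. If $L$ is regular, there is such a measure. We denote it by $\sigma_s^G$.
\end{lem}

\begin{proof}
Every representing $\tau$ satisfies $\tau(\{s\})P(s)\le L(P)$. Equality holds exactly when $\tau$ is carried by $s$ and the zeros of $P$, which are at most $m+1$ points. This proves the first claim.

A maximizer exists by compactness; let $\rho$ be its mass at $s$. Then $L-\rho\delta_s$ is a boundary point of the convex cone of functionals representable on $K_G$. A supporting hyperplane gives a nonzero $P\in\PP_m$, nonnegative on $K_G$, with $L(P)=\rho P(s)$. If $L$ is regular, this forces $\rho>0$ and $P(s)>0$.
\end{proof}

The following is a version of Gale's evenness condition.

\begin{lem}\label{lem:gale}
Let $P\ne0$ be nonnegative on $K_G$, with zero set $T$ in $K_G$. If $\deg P\le 2r$, then $T$ can be partitioned into at most $r$ cells. If $\deg P\le2r+1$, the same is true of $T\setminus\{0\}$ or of $T\setminus\{n\}$.
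\end{lem}

\begin{proof}
Split $T$ into maximal runs of points linked by inner gaps of $G$. A run of $\ell$ points can be partitioned into $\lceil\ell/2\rceil$ cells. Let $c$ be the total number of cells so obtained, and let $e\le2$ be the number of runs of odd length that contain $0$ or $n$.

Take a run containing neither $0$ nor $n$. Extend its convex hull on each side, across the adjoining gap of $G$ if there is one, and by a short piece of $K_G$ otherwise. Then $P$ is positive at both ends of the resulting interval, so it has at least $2\lceil \ell/2\rceil$ zeros there, counted with multiplicity. These intervals have disjoint interiors and avoid the other runs. Hence $2c-e\le\deg P$.

In both cases it follows that $c\le r+1$. If $c=r+1$ and $\deg P\le 2r$, then $e=2$. We may take $\{0\}$ and $\{n\}$ as cells and merge them. If $c=r+1$ and $\deg P\le2r+1$, then $e\ge1$. We may take one of $\{0\},\{n\}$ as a cell and delete it.
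\end{proof}

\emph{For the rest of this section, $m=2d$ and $L$ is regular.} Let $A$ be a matching with $r=d-|A|\ge0$, and let $s\in Z$ not be an endpoint of $A$. Define
\begin{equation}\label{eq:q}
q_{A,s}(x)=\det\begin{pmatrix}
\nu_0&\nu_1&\cdots&\nu_r\\
\vdots&\vdots&&\vdots\\
\nu_{r-1}&\nu_r&\cdots&\nu_{2r-1}\\
1&x&\cdots&x^r
\end{pmatrix},\qquad \nu_j=L\big((x-s)\,w_A\,x^j\big),
\end{equation}
with $q_{A,s}=1$ if $r=0$. The form $L(w_Ap_1p_2)$ is positive definite on $\PP_r$, so the first $r$ rows are independent. Hence $q=q_{A,s}$ is, up to a factor, the only nonzero element of $\PP_r$ such that
\begin{equation}\label{eq:orth}
L\big((x-s)\,w_A\,q\,p\big)=0\qquad\text{for all }p\in\PP_{r-1}.
\end{equation}

\begin{lem}\label{lem:zeros}
The zeros of $(x-s)q_{A,s}$ are real and simple. For each gap $\gamma$ of $Z$, at most one of them satisfies $g_\gamma\le0$.
\end{lem}

\begin{proof}
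Otherwise $(x-s)q_{A,s}=hp$, where $h$ is a real quadratic nonnegative on $Z$ and $0\neq p\in\PP_{r-1}$. Then \eqref{eq:orth} gives $L(w_Ahp^2)=0$, contrary to regularity.
\end{proof}

We call the pair $(A,s)$ \emph{feasible} for $G$ if two conditions hold:
\begin{itemize}
\item[(F1)] $q=q_{A,s}$ has degree $r$, its zeros lie in $K_G$, and none is an endpoint of $A$;
\item[(F2)] formula \eqref{eq:lag} with $W=(x-s)w_Aq$ gives $\pi_t\ge0$ at every endpoint $t$ of $A$.
\end{itemize}
No root is needed to test this. Indeed, by Lemma \ref{lem:zeros}, if $q$ has degree $r$ and is made monic, then its zeros lie in $K_G$ exactly when $q(n)\ge0$, $(-1)^rq(0)\ge0$, and $q(a)q(b)\ge0$ for all inner gaps $(a,b)\in G$. When $|G|=O(m^2)$, a test costs $O(m^3)$ arithmetic operations and comparisons.

For a matching with $|A|\le d+1$, let $\CC_A$ be the set of measures that represent $L$ on $K_G$ and have at most $d+1-|A|$ support points other than the endpoints of $A$. We call these points the \emph{free atoms}.

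\begin{lem}\label{lem:pair}
\begin{itemize}
\item[(i)] Every $\sigma\in\CC_A$ has exactly $d+1-|A|$ free atoms.
\item[(ii)] If $(A,s)$ is feasible, then $\sigma_s^G\in\CC_A$, its free atoms are $s$ and the zeros of $q_{A,s}$, and $w_Aq_{A,s}^2$ is a certificate for it.
\item[(iii)] If $s\in Z$ is a free atom of $\sigma\in\CC_A$, then $(A,s)$ is feasible and $\sigma=\sigma_s^G$.
\item[(iv)] For each $s\in Z$, the atoms of $\sigma_s^G$ other than $s$ can be partitioned into $d$ cells, and some pair $(A,s)$ is feasible.
\end{itemize}
\end{lem}

\begin{proof}
(i) With fewer free atoms $y_i$, the functional $L$ would vanish on $w_A\prod(x-y_i)^2\in\PP_{2d}$.

(ii) The polynomial $W=(x-s)w_Aq$ has $d+|A|+1$ simple zeros. Any $f\in\PP_{2d}$ can be written as $Wp+f_0$ with $p\in\PP_{r-1}$ and $\deg f_0<\deg W$. By \eqref{eq:orth}, $L(f)=L(f_0)=\sum_t\pi_tf(t)$. If $y$ is a zero of $Q=(x-s)q$, the choice $f=w_A\,(Q/(x-y))^2$ shows that $\pi_y>0$. With (F2), the $\pi_t$ thus define a representing measure on $K_G$, and $w_Aq^2$ is a certificate for it.

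(iii) By (i) there are $r$ other free atoms. The monic polynomial with these zeros satisfies \eqref{eq:orth}, which gives (F1). The $\pi_t$ are the masses of $\sigma$, which gives (F2). Now apply (ii).

(iv) Apply Lemma \ref{lem:gale} to a certificate. The atoms other than $s$ then fall into at most $d$ cells. Let $A$ consist of the two--point cells, and use (i) and (iii).
\end{proof}

The union of the sets $\CC_A$ turns out to be homeomorphic to the boundary of a plane convex set. By following this boundary one passes from any feasible pair to the others. This gives the next theorem, proved in Appendix B.

\begin{thm}\label{thm:walk}
Let $m=2d$, let $L$ be regular, and let $E\subseteq Z$ contain the endpoints of all gaps of $G$. Given a feasible pair $(A,s)$ for one $s\in E$, one can find a feasible pair for every $s\in E$ by testing at most $3|E|^2$ pairs. If $|E|=O(m^2)$, this takes $O(m^7)$ arithmetic operations and comparisons.
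\end{thm}

\section{The main result}\label{sec:main}

\subsection{Point location}

We count operations on exact real numbers. A \emph{rounding} of $y\in[0,n)$ returns the inner gap $(a,b)$ with $a\le y<b$. For $Z=\{0,\ldots,n\}$ this is one use of the floor function. The input is $n$, $k$ and $\mu$, and the set $Z$ is consulted only through roundings.

\begin{thm}\label{thm:main}
Let $m\ge2$, $d=\lfloor m/2\rfloor$, $|Z|\ge m+3$ and $k\in Z$.
\begin{itemize}
\item[(a)] If $\mu$ is regular, the atoms and masses of $\sigma_k$ can be found by solving at most $d$ polynomial equations, of degrees at most $d,d-1,\ldots,1$ respectively, with at most $d(d+1)/2$ roundings and $O(m^9)$ arithmetic operations and comparisons.
\item[(b)] If $Z=\{0,\ldots,n\}$, the same holds for every admissible $\mu$, with $O(m^{10})$ in place of $O(m^9)$.
\end{itemize}
The implied constants are absolute. In particular, for $m\le9$ both bounds in \eqref{eq:bounds} are obtained with a bounded number of arithmetic operations, comparisons, radicals and floors.
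\end{thm}

We first reduce odd $m$ to even $m$. Let $U=\{1\}$ if $m$ is even. If $m$ is odd, let $U$ consist of those of the polynomials $x$ and $n-x$ that do not vanish at $k$. If $L$ is regular and $u\in U$, then $L_u(p)=L(up)$ is a regular functional on $\PP_{2d}$.

\begin{lem}\label{lem:odd}
Let $L$ be regular. For each $u\in U$ let $(A_u,k)$ be feasible for $G$ and $L_u$, let $q_u$ be its polynomial \eqref{eq:q}, and put $P_u=u\,w_{A_u}q_u^2$. If $u$ minimizes $L(P_u)/P_u(k)$, then $P_u$ is a certificate for $\sigma_k^G$, and every zero of $q_u$ is an atom of $\sigma_k^G$.
\end{lem}

\begin{proof}
For even $m$ this is Lemma \ref{lem:pair}(ii). Let $m$ be odd, $\sigma=\sigma_k^G$ and $\rho=\sigma(\{k\})$. Then $\rho\le L(P_u)/P_u(k)$ for all $u\in U$.

Apply Lemma \ref{lem:gale} to a certificate of $\sigma$, whose zero set does not contain $k$. It shows that for some $u\in U$ the atoms of $u\sigma$ other than $k$ fall into at most $d$ cells. By Lemma \ref{lem:pair}(iii), $u\sigma$ maximizes the mass at $k$ for $L_u$. So $\rho=L(P_u)/P_u(k)$ for this $u$, and hence for every minimizing $u$.

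For such $u$, the equality says that $P_u$ is a certificate for $\sigma$. Then $w_{A_u}q_u^2$ is a certificate for $u\sigma$, and Lemma \ref{lem:pair}(ii) gives the last claim.
\end{proof}

The procedure is as follows. Let $G_0$ contain only the outer gap. For $j=0,1,\ldots$:
\begin{enumerate}
\item Find the certificate $P_j=u_jw_{A_j}q_j^2$ of $\sigma^{(j)}=\sigma_k^{G_j}$ given by Lemma \ref{lem:odd}.
\item Solve $q_j=0$ and round the roots other than $n$. If all roots are in $Z$, stop.
\item Otherwise form $G_{j+1}$ by adding to $G_j$ every gap that has a root inside it.
\end{enumerate}
The gaps of $A_j$ need not reappear in $A_{j+1}$. Nevertheless the degrees of the $q_j$ are forced down. The counting argument is modelled on Clarkson's analysis of constraint generation in linear programming \cite{Cl}.

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
We claim that if stage $j$ is reached, then
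\begin{equation}\label{eq:key}
|A_j|\ge j,\qquad\text{and so}\qquad \deg q_j\le d-j.
\end{equation}
Let $i<j$, and let $\rho_i,\rho_j$ be the masses at $k$ of $\sigma^{(i)},\sigma^{(j)}$. Both measures are carried by $K_{G_i}$. They differ, because $\sigma^{(i)}$ has an atom inside a gap of $G_{i+1}\subseteq G_j$. Uniqueness in Lemma \ref{lem:cert} gives $\rho_j<\rho_i$. Therefore
\[
\int P_j\,d\sigma^{(i)}=L(P_j)=\rho_jP_j(k)<\rho_iP_j(k),
\]
so $P_j$ is negative at some atom of $\sigma^{(i)}$. That atom is inside an inner gap $\gamma_i\in A_j$. It is not in $Z$, so it is a root of $q_i$, and $\gamma_i\in G_{i+1}\setminus G_i$. Hence $\gamma_0,\ldots,\gamma_{j-1}$ are distinct, which proves \eqref{eq:key}.

The procedure thus stops at a stage $j\le d$, after at most $d+(d-1)+\cdots+1$ roundings. At that stage $\sigma^{(j)}$ is carried by $Z\subseteq K_{G_j}$, so it equals $\sigma_k$. Its masses follow from \eqref{eq:lag}.

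It remains to carry out step 1. For each $u\in U$ we maintain one feasible pair for $L_u$ and the current $G$. Initially $(\emptyset,0)$ is feasible by Lemma \ref{lem:pair}(iv), since the only other matching in $G_0$ has $0$ as an endpoint. Gaps are added one at a time. Before adding $(a,b)$ to $G$, use Theorem \ref{thm:walk}, with $E$ consisting of $a$, $k$ and the endpoints of $G$, to find a feasible pair $(A,a)$. By Lemma \ref{lem:zeros}, $q_{A,a}$ has no zero inside $(a,b)$, so the pair remains feasible for $G\cup\{(a,b)\}$. When $G_j$ is complete, one more use of Theorem \ref{thm:walk} gives a feasible pair at $k$.

In all, Theorem \ref{thm:walk} is used $O(m^2)$ times, always with $|E|=O(m^2)$. The total cost is $O(m^9)$.
\end{proof}

Part (b) follows by a perturbation, described in Appendix C.

\subsection{The extremal distributions}

Let $T$ consist of $k$ and the zeros of the last certificate. Then $\sigma_k$ has the masses \eqref{eq:lag}, and
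\[
\max R_{k,n}=\sum_{t\in T,\ t\ge k}L\Bigg(\prod_{z\in T\setminus\{t\}}\frac{x-z}{t-z}\Bigg).
\]
On $\{0,\ldots,n\}$, the same sum with the set $T$ obtained for $k-1$ gives $\min R_{k,n}$. For four and five moments the set can be written down directly, in the manner of the realizability conditions of \cite{IKLS}.

\begin{cor}\label{cor:45}
Let $Z=\{0,\ldots,n\}$ with $n\ge m+2$, let $\mu$ be regular, and put $\nu_j=\mu_{j+1}-k\mu_j$. For $m=4$ define
\begin{gather*}
q(x)=(\nu_0\nu_2-\nu_1^2)x^2-(\nu_0\nu_3-\nu_1\nu_2)x+\nu_1\nu_3-\nu_2^2,\\
\varphi(a,b)=\frac{\nu_3-(a+b)\nu_2+ab\,\nu_1}{\nu_2-(a+b)\nu_1+ab\,\nu_0}.
\end{gather*}
Let $(a,b)$ be $(n,0)$, or $(\lfloor y\rfloor,\lfloor y\rfloor+1)$ for a root $y\in[0,n)$ of $q$. Whenever $\varphi(a,b)$ is defined and lies in $[0,n]$, form
\[
T=\{k,\ a,\ b,\ \lfloor\varphi(a,b)\rfloor,\ \lceil\varphi(a,b)\rceil\}.
\]
At least one of these (at most three) sets carries a distribution with moments $\mu$, and any such distribution is $\sigma_k$.

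For $m=5$ the same conclusion holds for at most six sets. They are obtained by replacing $\nu_j$ with $\nu_{j+1}$ and adding the point $0$ (if $k\neq0$), and by replacing $\nu_j$ with $n\nu_j-\nu_{j+1}$ and adding the point $n$ (if $k\ne n$).
\end{cor}

\begin{proof}
Let $m=4$ and let $G$ contain all gaps. If $T$ carries a representing measure, put $P=g_{(a,b)}(x-\lfloor\varphi\rfloor)(x-\lceil\varphi\rceil)$. Then $L(P)>0$ forces $P(k)>0$, so $P$ is a certificate.

Conversely, the atoms of $\sigma_k$ other than $k$ form two cells $C_1,C_2$. Suppose that $C_1\subseteq\{a,b\}$ for a gap $(a,b)$ and that $C_2\ne\{0,n\}$. The signed measure $(x-k)g_{(a,b)}\sigma_k$ is carried by $C_2$ and has constant sign. It is nonzero because $L((x-k)^2g_{(a,b)})>0$. Its barycenter is $\varphi(a,b)$, so $T$ carries $\sigma_k$. This settles the case in which one cell is $\{0,n\}$.

In the remaining case note that $q=q_{\emptyset,k}$, so $(x-k)q\sigma_k$ annihilates $\PP_1$. If this signed measure is zero, the least point $y$ of $C_1\cup C_2$ is a root of $q$. Otherwise it changes sign at least twice, so $q$ has a root $y$ between the two points of a cell. Either way one cell lies in $\{\lfloor y\rfloor,\lfloor y\rfloor+1\}$, and the previous paragraph applies.

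For $m=5$, the proof of Lemma \ref{lem:odd} shows that $u\sigma_k$ is the maximizer for $L_u$ for some $u\in U$. Apply the case $m=4$ to $L_u$, and use $uP$ as the certificate.
\end{proof}

As an example, take the majority of seven $4$--wise independent fair bits, so that $n=7$ and $k=m=4$. The roots of $q$ are $4\pm\sqrt{11/2}$. The smaller one gives $(a,b)=(1,2)$ and $\varphi=105/17$. Thus $T=\{1,2,4,6,7\}$, with masses $\frac7{120},\frac{21}{80},\frac7{12},\frac7{80},\frac1{120}$. Hence $\max R_{4,7}=163/240$, and by symmetry $\min R_{4,7}=77/240$.

\subsection{The limits of closed formulas}

A procedure for a given $m$ is \emph{bounded} if its number of steps has a bound depending on $m$ only. It is \emph{universal} if it computes $\max R_{n,n}$ for every finite $Z$ with $|Z|\ge m+3$ and every regular $\mu$, consulting $Z$ only through roundings. The procedure of Theorem \ref{thm:main} has both properties, when solving an equation counts as one step. The following theorem is proved in Appendix D.

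\begin{thm}\label{thm:lower}
For deterministic procedures the following hold.
\begin{itemize}
\item[(a)] Let $m\ge4$ and $Z=\{0,\ldots,n\}$. No bounded procedure using rational constants, arithmetic operations, comparisons and floors computes $\max R_{n,n}$ for all $n$ and all regular rational $\mu$.
\item[(b)] Let $m\ge2$. Every universal procedure uses at least $d(d+1)/2$ roundings on some input, whatever other computations it performs.
\item[(c)] Let $m\ge10$. No bounded universal procedure uses only finitely many real constants, arithmetic operations, comparisons, roundings, complex radicals, and solutions of equations of degree less than $d$.
\end{itemize}
\end{thm}

The proofs of (b) and (c) use the freedom to choose $Z$. We do not prove them for procedures that need only work on $\{0,\ldots,n\}$.

\section*{Appendix A: Proof of Theorem \ref{thm:CM}}

Let $\rho$ be the largest possible mass at $k$. The functional $L-\rho\delta_k$ lies in the $(m+1)$--dimensional polyhedral cone generated by the $\delta_z$, $z\in Z$. Since $\rho$ is maximal, it lies on a facet that does not contain $\delta_k$. The polynomial defining this facet is nonnegative on $Z$ and has a set $F\subset Z\setminus\{k\}$ of $m$ zeros. It is a certificate, so $\sigma_k$ is unique and is carried by $F\cup\{k\}$. Let $j$ be the number of points of $F$ above $k$. Then $V(x)=\prod_{z\in F}(x-z)$ has the sign $(-1)^j$ at $k$, and hence on all of $Z\setminus F$.

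Let $f$ be the indicator of $[k,\infty)$. Consider $m+2$ points, of which $h\ge1$ are at least $k$. We claim that the divided difference of $f$ on them is zero or has the sign $(-1)^{h-1}$. It is zero if $h=m+2$. Otherwise let $H\in\PP_{m+1}$ interpolate $f$ at these points. By Rolle's theorem $H'$ has a zero between any two consecutive points with equal values. This gives $m$ zeros, so they are simple and there are no others. Now $H'>0$ on the interval where the value passes from $0$ to $1$, and $h-1$ zeros lie to its right. So the leading coefficient of $H$ has the sign $(-1)^{h-1}$, as claimed.

Let $Q\in\PP_m$ interpolate $f$ on $F\cup\{k\}$. At any other $z\in Z$,
\[
f(z)-Q(z)=f[F,k,z]\,(z-k)\,V(z)\le0,
\]
because $h=j+2$ if $z>k$ and $h=j+1$ if $z<k$. Therefore $P(S\ge k)\le L(Q)$, with equality for $\sigma_k$. After the reflection $x\mapsto n-x$, the same argument shows that $\sigma_k$ maximizes $P(S\le k)$. \qed

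\section*{Appendix B: Proof of Theorem \ref{thm:walk}}

The idea behind Step 3 is the classical monotone motion of the nodes of canonical representations \cite{KS,KN}. Let $\CC$ be the union of the finitely many weakly compact sets $\CC_A$, and put $\mathcal V=\{\sigma_s^G:s\in E\}\subseteq\CC$.

A \emph{chain} of $\sigma\in\CC$ is a maximal sequence of atoms $a_1,\ldots,a_\ell$ with $(a_i,a_{i+1})\in G$, the outer gap being allowed. No chain closes into a cycle, since $\sigma$ has at most $2d+2<|Z|$ atoms. Define three matchings:
\begin{itemize}
\item $A^+(\sigma)$ consists of the gaps of $G$ that start at $a_1,a_3,\ldots$ in some chain;
\item $A^-(\sigma)$ consists of the gaps of $G$ that end at $a_\ell,a_{\ell-2},\ldots$ in some chain;
\item $M(\sigma,t)$, for $t\in E$, is a largest matching whose endpoints are all atoms different from $t$. It is found greedily along the chains.
\end{itemize}
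They depend only on which points of $E$ are atoms, and this is read off from a feasible pair by sign tests. Write $A-t$ for $A$ without its gap having endpoint $t$, if there is one.

The search is as follows. When a feasible pair is first known for a point $s\in E$, we \emph{process} $\sigma=\sigma_s^G$ by testing
\[
(A^+(\sigma)-t,\ t),\qquad (A^-(\sigma)-t,\ t),\qquad (M(\sigma,t),\ t)\qquad\text{for all }t\in E.
\]
Matchings with more than $d$ gaps are skipped. There are at most $3|E|^2$ tests, each costing $O(m^3)$ if $|E|=O(m^2)$.

If $\sigma=\sigma_t^G$, then its atoms other than $t$ fall into $d$ cells. A largest matching minimizes the number of cells, so the third pair is feasible by Lemma \ref{lem:pair}(iii). It therefore suffices to show that every element of $\mathcal V$ is processed.

\medskip\noindent\emph{Step 1: the shape of $\CC$.}
For a measure $\sigma$ representing $L$ on $K_G$, put
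\[
\Psi(\sigma)=\Big(\int x^{2d+1}d\sigma,\ \int x^{2d+2}d\sigma\Big).
\]
The image $\Pi\subset\mathbb R^2$ of $\Psi$ is compact and convex.

Suppose $\Psi(\sigma)\in\partial\Pi$. Then the moments of $\sigma$ up to order $2d+2$ are not interior to the moment cone of $K_G$. So $\sigma$ is carried by the zeros of a nonzero element of $\PP_{2d+2}$ that is nonnegative on $K_G$. By Lemma \ref{lem:gale}, $\sigma\in\CC$.

Conversely, let $\sigma\in\CC_A$ have free atoms $y_i$. By Lemma \ref{lem:pair}(i), $P=w_A\prod(x-y_i)^2$ has degree exactly $2d+2$. Thus $\int P\,d\tau$ is given by a nonconstant affine function on $\mathbb R^2$ evaluated at $\Psi(\tau)$. This function is nonnegative on $\Pi$ and zero at $\Psi(\sigma)$, so $\Psi(\sigma)\in\partial\Pi$. If $\Psi(\tau)=\Psi(\sigma)$, then $\tau$ is carried by the at most $2d+2$ zeros of $P$ and has the same moments as $\sigma$ up to order $2d+2$. Hence $\tau=\sigma$.

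So $\Psi$ is a homeomorphism of $\CC$ onto $\partial\Pi$, which is a point, a segment or a closed convex curve. Call $\sigma\ne\sigma'$ in $\mathcal V$ \emph{neighbours} if they are the ends of an arc in $\CC$ containing no other element of $\mathcal V$. Any two elements of $\mathcal V$ are linked by a sequence of neighbours.

\medskip\noindent\emph{Step 2: an alternative.}
For $\tau\in\CC_A$, one of the following holds:
\begin{itemize}
\item[($\alpha$)] for some $t\in E$, the pair $(A-t,t)$ is feasible and $\tau=\sigma_t^G$;
\item[($\beta$)] $\tau\notin\mathcal V$, and the atoms of $\tau$ in $E$ are exactly the endpoints of $A$.
\end{itemize}
If a free atom lies in $E$, then ($\alpha$) holds by Lemma \ref{lem:pair}(iii). If an endpoint of some $\gamma\in A$ is not an atom, then $\tau\in\CC_{A\setminus\{\gamma\}}$. By Lemma \ref{lem:pair}(i) the other endpoint is then a free atom, and ($\alpha$) holds again.

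Otherwise $\tau$ has $2|A|$ atoms in $E$ and $d+1-|A|$ atoms outside $E$. After removing any one atom in $E$, we still need $d+1$ cells for the others. By Lemma \ref{lem:pair}(iv), $\tau\notin\mathcal V$, so ($\beta$) holds.

In case ($\beta$) the matching $A$ is determined by $\tau$, since a chain has at most one perfect matching.

\medskip\noindent\emph{Step 3: from a measure to its neighbours.}
Let $\Gamma$ be an arc joining neighbours $\sigma,\sigma'$ as in Step 1. By Step 2, the closed sets $\CC_A$ partition the connected set $\Gamma\setminus\{\sigma,\sigma'\}$. So $\Gamma\subseteq\CC_A$ for a single $A$, and ($\alpha$) holds for $\sigma'$. We show that $A$ is $A^+(\sigma)$ or $A^-(\sigma)$. Processing $\sigma$ then finds $\sigma'$, which completes the proof.

Take $\tau\in\Gamma$ close to $\sigma$ and different from it. By Lemma \ref{lem:pair}(i), $\tau$ has exactly one free atom $y_i'$ close to each free atom $y_i$ of $\sigma$. The signed measure $\tau-\sigma$ is nonzero and annihilates $\PP_{2d}$. It is carried by $d+1$ couples of points: the endpoints of each gap of $A$, and the couples $\{y_i,y_i'\}$. Hence these $2d+2$ points are distinct and the signs alternate along them.

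The number of points is even, so the signs also alternate in cyclic order. Each couple consists of two cyclically consecutive points. Therefore the first members of all couples have the same sign.

Suppose that this sign is negative. Then each gap of $A$ starts at an atom of $\sigma$. Moreover $y_i<y_i'$, and $y_i'\in K_G$ is close to $y_i$, so no gap of $G$ starts at a free atom of $\sigma$. Now follow a chain $a_1,\ldots,a_\ell$ of $\sigma$. No gap of $A$ ends at $a_1$, by maximality of the chain. So if a gap of $G$ starts at $a_1$, it belongs to $A$, since $a_1$ would otherwise be free. The gap starting at $a_2$ is then not in $A$, and the argument repeats at $a_3,a_5,\ldots$. Thus $A=A^+(\sigma)$.

If the sign is positive, the second members are negative, and the mirror argument gives $A=A^-(\sigma)$. \qed

\section*{Appendix C: Proof of Theorem \ref{thm:main}(b)}

For $\varepsilon>0$ the functional $L_\varepsilon=L+\varepsilon\sum_{i=0}^m\delta_i$ is regular. We run the procedure for all sufficiently small $\varepsilon$ at once.

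Keep $q_{A,s}$ in the form \eqref{eq:q}. Every decision in step 1 then depends on signs of polynomials in $\varepsilon$ of degree $O(m)$. These are the coefficient of $x^r$ in $q_{A,s}$, its values on $E$, the numerators and denominators in \eqref{eq:lag} at $s$ and at the endpoints of $A$, and the cross--multiplied comparison in Lemma \ref{lem:odd}. We compute them by interpolation from $O(m)$ positive values of $\varepsilon$. The lowest nonzero coefficient, if any, gives the sign for small $\varepsilon$. A test now costs $O(m^4)$ operations, and the total is $O(m^{10})$.

In step 2, the zeros of $q_j$ lie in $[0,n]$. The coefficients of its monic multiple are therefore bounded rational functions of $\varepsilon$. As $\varepsilon\to0$ they converge to those of a monic polynomial $\bar q_j$ of the same degree. We solve $\bar q_j=0$ and take the floors $a$ of its roots. For small $\varepsilon$, each zero of $q_j$ lies in one of the intervals $(a-1,a+1)$. By Lemma \ref{lem:zeros}, the signs of $q_j$ at $a-1,a,a+1$ show which zeros are integers and which gaps contain the others. So the bounds on the equations and floors are unchanged.

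At the end, $k$ and the zeros of the certificate form a set $T\subseteq Z$ that does not depend on $\varepsilon$. Up to a positive factor, neither does the certificate. Letting $\varepsilon\to0$ in \eqref{eq:lag}, we obtain a measure on $T$ that represents $L$ and has the same certificate. By Lemma \ref{lem:cert} it is $\sigma_k$. \qed

\section*{Appendix D: Proof of Theorem \ref{thm:lower}}

We work on $[0,1]$ and maximize the mass at $1$. Put $u=1$ for even $m$ and $u=x$ for odd $m$. Let $q$ have degree $d$ and distinct zeros $y_1,\ldots,y_d\in(0,1)$. Let $\sigma^*$ be a probability measure whose atoms are exactly the zeros of $(x-1)uq$, and let $L$ be its functional. The certificate $uq^2$ shows that $\sigma^*$ is the unique maximizer on $[0,1]$.

If $P\in\PP_m$ is nonnegative on $[0,1]$ and $L(P)=0$, then $P$ has $m+1$ zeros counted with multiplicity, so $P=0$. By compactness of the unit sphere of $\PP_m$, the functional $L$ is regular for every sufficiently dense finite subset of $[0,1]$.

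\subsection*{Part (a)}

Take $q=p\prod_{i=1}^d((d+1)x-i)-1$, with $p$ a large prime. It has $d$ distinct zeros in $(0,1)$, and they are irrational. Indeed, a root with $(d+1)x=a/b$ in lowest terms would give $p\prod(a-ib)=b^d$. Then $p\mid b$, and $p$ divides the left side exactly once, which is impossible for $d\ge2$.

Give all atoms of $\sigma^*$ the same mass $\rho$, so that its moments $\mu_j^*$ are rational. Run the procedure on $n$ and $\mu_j=n^j\mu_j^*$. These data are regular for large $n$. The output $\rho_n$ is the largest mass at $1$ for $L$ on the grid $\{0,1/n,\ldots,1\}$.

We remove the floors by restricting $n$, as in \cite{MST}. Write $f\in\mathbb Q(n)$ as $g+h$, where $g$ is a polynomial and $h\to0$. If $n$ is large and divisible by the denominators of $g$, then $\lfloor f(n)\rfloor$ equals $g(n)-g(0)$ plus a constant integer. Also, the sign of $f(n)$ is eventually constant. By induction over the bounded number of steps, there is an $N$ such that $\rho_n$ agrees with one rational function on all large multiples of $N$. Hence
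\begin{equation}\label{eq:limit}
n^2(\rho-\rho_n)\ \text{ has a limit in }[-\infty,\infty]\text{ along the multiples of }N.
\end{equation}

Fix a positive multiple $n_0$ of $N$, and let $\theta_i\in(0,1)$ be the fractional part of $n_0y_i$. By Dirichlet's simultaneous approximation theorem, there are multiples $n\to\infty$ of $N$ along which the fractional part of $ny_i$ tends to $\theta_i$ for each $i$. Put $a_i=\lfloor ny_i\rfloor/n$ and $b_i=a_i+1/n$. Consider the weights \eqref{eq:lag} on the $m+1$ zeros of $(x-1)u\prod(x-a_i)(x-b_i)$.

The Lagrange polynomial of $a_i$ tends to $1-\theta_i$ at $y_i$. It is $O(1/n)$ at the other $y_l$ and vanishes at the remaining atoms of $\sigma^*$. So $\pi_{a_i}\to\rho(1-\theta_i)$. Likewise $\pi_{b_i}\to\rho\theta_i$, and the other weights tend to $\rho$. For large $n$ the weights thus define a distribution, with certificate $u\prod(x-a_i)(x-b_i)$. Therefore $\pi_1=\rho_n$.

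Integrating $uq^2$ against this distribution and against $\sigma^*$ gives the same number. It follows that
\[
q(1)^2\,n^2(\rho-\rho_n)\ \longrightarrow\ \rho\sum_{i=1}^du(y_i)\,q'(y_i)^2\,\theta_i(1-\theta_i).
\]
The right side is positive. By Dirichlet's theorem it can be made arbitrarily small by the choice of $n_0$. This contradicts \eqref{eq:limit}. \qed

\subsection*{Part (b)}

Let $B$ be a set of $j\le d$ open intervals with disjoint closures in $(0,1)$, and let $K_B$ be $[0,1]$ with these intervals removed. Call $B$ \emph{good} if $L$ has a representing measure $\sigma_B$ whose atoms are exactly the zeros of $(x-1)u$, the $2j$ endpoints, and $d-j$ \emph{free} points interior to $K_B$. The empty set is good. As for $\sigma^*$, the measure $\sigma_B$ has a certificate on $K_B$, and $L$ is regular for all sufficiently dense finite subsets of $K_B$.

\medskip\noindent\emph{Splitting an atom.}
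Let $y$ be a free atom of $\sigma_B$. We claim that $B_\eta=B\cup\{(y-\eta,y+\eta)\}$ is good for all small $\eta>0$. Replace the atom at $y$ with
\[
\alpha\,\frac{\delta_{y+\eta}+\delta_{y-\eta}}2+\beta\,\frac{\delta_{y+\eta}-\delta_{y-\eta}}{2\eta}.
\]
Regard $\alpha$, $\beta$, the other masses and the positions of the other free atoms as $m+1$ unknowns. The $m+1$ moment equations are polynomial in these unknowns and in $\eta^2$. At $\eta=0$ they are solved by $\sigma_B$, with $\beta=0$, and the Jacobian is invertible by Hermite interpolation. The implicit function theorem gives a solution with $\beta=O(\eta^2)$. All its masses are positive for small $\eta$, which proves the claim.

For small $\eta<\eta'$, the measures $\sigma_{B_\eta}$ and $\sigma_{B_{\eta'}}$ have no free atom in common. Otherwise their difference would be carried by at most $m+2$ points, with the same sign at the two consecutive points $y\pm\eta$. It would then have at most $m$ sign changes. But a nonzero signed measure annihilating $\PP_m$ has at least $m+1$.

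\medskip\noindent\emph{A tree of supports.}
Put $N=d(d+1)/2$. We build a finite tree of good sets with root $\emptyset$. Each vertex $B$ has $d-|B|$ disjoint \emph{zones}, which are closed intervals interior to $K_B$ centred at its free atoms.

For each zone, with centre $y$, give $B$ a family of $N$ children $B_\eta$. The values of $\eta$ are distinct and small, and $[y-\eta,y+\eta]$ lies in the zone. By the preceding paragraph, we can choose the zones of the $N$ children in one family to be pairwise disjoint.

Take a finite $Z_0\subset[0,1]$ containing $0$ and the atoms of all the $\sigma_B$. Make it dense enough that each $Z_B=Z_0\cap K_B$ has at least $m+3$ points and $L$ is regular for it. The correct output for $Z_B$ is $\sigma_B(\{1\})$. By uniqueness of the maximizer, it is strictly smaller for any child of $B$. Moreover, the supports of $B$ and of a child give the same rounding at every point outside the zone to which that child belongs.

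\medskip\noindent\emph{The adversary.}
Suppose that a procedure always uses fewer than $N$ roundings. We answer them according to a current vertex $B$, initially the root. When a query falls in the last zone of $B$ not yet queried, we first move to a child belonging to that zone, and then answer. We choose a child whose zones contain none of the queries made so far, the present one included. This is possible because each query excludes at most one of the $N$ children. All earlier answers remain valid.

Leaving a vertex of depth $j$ takes at least $d-j$ new queries. So the procedure halts at a depth less than $d$, with some zone not queried. The current support and the support of a child belonging to that zone both agree with all answers. They require different outputs, a contradiction. \qed

\subsection*{Part (c)}

Here $d\ge5$. Let $F_0$ be the field generated by the constants of the procedure. Choose the points $y_i$ and their masses $\lambda_i$ algebraically independent over $F_0$, with $\sum\lambda_i<1/2$. For odd $m$ put mass $1/4$ at $0$. The remaining mass is at $1$.

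Let $F=F_0(\mu_1,\ldots,\mu_m)$ and take $q$ monic. It is a multiple of the polynomial $q_{\emptyset,1}$ of $L_u$, so $q\in F[x]$. Every permutation of the pairs $(y_i,\lambda_i)$ defines an automorphism of $F_0(y_1,\lambda_1,\ldots,y_d,\lambda_d)$ that fixes $F$. Hence the Galois group of $q$ over $F$ is the symmetric group $\mathfrak S_d$.

Consider finite towers of Galois extensions of $F$ in which the group of each step is solvable or has order at most $(d-1)!$. Radicals and equations of degree less than $d$ keep us within such towers. So does taking real and imaginary parts, if we also adjoin $\sqrt{-1}$ and solve the conjugate equations.

Along such a tower, the Galois group of $q$ always contains the alternating group $\mathfrak A_d$. Indeed, each step replaces it by a normal subgroup, and the corresponding quotient is a quotient of the group of that step. A normal subgroup of $\mathfrak S_d$ or $\mathfrak A_d$ not containing $\mathfrak A_d$ is trivial. The quotient would then be unsolvable and of order greater than $(d-1)!$, which is impossible. So no $y_i$ lies in such a tower.

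Declare at the outset that $Z$ contains a finite set of at least $m+3$ rationals, including $0$ and $1$, for which $L$ is regular. Answer a rounding of $y\notin\{y_1,\ldots,y_d\}$ as follows. If $a\le y<b$ for a gap $(a,b)$ already returned, return it again. Otherwise return $(y,b)$, where $b>y$ is rational and $(y,b]$ contains no declared point and no $y_i$. Declare $y$ and $b$ to be in $Z$. By induction, all numbers computed or returned lie in a tower as above. So no $y_i$ is ever queried or declared.

The procedure is bounded, so it halts, with a finite set $D$ of declared points. Both $D$ and $D\cup\{y_1,\ldots,y_d\}$ agree with all answers. The maximum is $\sigma^*(\{1\})$ on the second support and strictly smaller on the first. The output is therefore wrong for one of them. \qed

\end{document}
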